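# Erasing Term Operators in Linear Temporal Justification Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghari's linear temporal justification logics connect justifications with time by eleven principles, each with its own operator on terms. We determine which operators can be erased, so that the same term stands on both sides of a principle, if the logic is to be complete for every constant specification. At most seven can be erased together, and there are exactly four ways of choosing seven. We then show that, in the presence of (generalize) and (□-access), erasing the operator of (○-left) or of (ⓢ-left) makes validity $\Pi^1_1$-complete. This holds for one agent and for every decidable constant specification that reserves a constant for each of eight tautology schemes.

## 1 Introduction

Temporal justification logics describe how the reasons of an agent change with time. They combine linear temporal logic with Artemov's Logic of Proofs [2], in which $[t]_i\varphi$ says that $t$ is a reason of agent $i$ for $\varphi$. Bucheli [4] proposed five principles connecting reasons with the future. Bucheli, Ghari and Studer [5] proved completeness of the logic without such principles. Ghari [7] added past operators and six further principles. He obtained completeness, for every constant specification, for each set of principles that omits (generalize), and he treated (generalize) by indexing the application operator.

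Each of these principles leaves a record in the term. For example, (ⓢ-left) is equivalent to $[t]_i\varphi\to\bigcirc[\Lleftarrow_P t]_i\,ⓢ\varphi$, where ⓢ means "yesterday". Thus an agent needs a term of length at least $n$ to remember a fact for $n$ steps by this principle. It would be simpler to let her keep her reason:

$$[t]_i\varphi\to\bigcirc[t]_i\,ⓢ\varphi. \tag{retention}$$

Both axioms have the same modal counterpart. In this paper we ask how far the completeness theorem of [7] survives the erasure of term operators. We prove two results.

1. A logic is complete for every constant specification if and only if its set of erased operators is *tame* (Definition 3.2, Theorem 6.2). The largest tame sets have seven elements. The case in which nothing is erased covers (generalize) with ordinary application, which [7] leaves open.
2. Suppose that (generalize) and (□-access) are axioms and that the operator of (○-left) or (ⓢ-left) is erased. If the constant specification is decidable and reserves constants for eight tautology schemes, then validity is $\Pi^1_1$-complete and provability is undecidable (Theorem 7.6). So no recursive set of further axioms restores completeness. This applies to (retention).

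The published lower bounds that we know for schematic constant specifications concern decidable problems. Buss and Kuznets [6] proved $\Pi^p_2$-hardness under a similar restriction on constants, and Achilleos [1] found an NEXP-complete logic with four agents. A decidable non-schematic specification can make the Logic of Proofs undecidable [12], but its valid formulas remain recursively enumerable. Among the modal logics of knowledge and linear time classified by Halpern and Vardi [8], $\Pi^1_1$-completeness needs at least two agents. One agent suffices here.

## 2 Language

Fix a finite non-empty set of agents. Terms and formulas are given by

$$t ::= c\mid x\mid {!t}\mid t+t\mid t\cdot t\mid f t,$$
$$\varphi ::= P\mid\bot\mid\varphi\to\varphi\mid\bigcirc\varphi\mid ⓦ\varphi\mid\varphi\,\mathcal U\,\varphi\mid\varphi\,\mathcal S\,\varphi\mid[t]_i\varphi.$$

Here $c$, $x$ and $P$ range over countably infinite sets of constants, variables and atomic propositions. The index $i$ is an agent, and $f$ is one of the unary operators of Section 3. The set of formulas is $\mathsf{Fml}$. We put $\neg\varphi:=\varphi\to\bot$ and $\top:=\neg\bot$, define the other Boolean connectives as usual, and abbreviate

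$$ⓢ\varphi:=\neg ⓦ\neg\varphi,\quad \Diamond\varphi:=\top\,\mathcal U\,\varphi,\quad \Box\varphi:=\neg\Diamond\neg\varphi,\quad \blacklozenge\varphi:=\top\,\mathcal S\,\varphi,\quad \boxminus\varphi:=\neg\blacklozenge\neg\varphi.$$

For $O\in\{\bigcirc,ⓦ,ⓢ,\Box,\boxminus\}$, an *$O$-formula* is a formula $O\varphi$. It determines both $O$ and $\varphi$. All other formulas are *plain*. Note that an implication that is not plain has consequent $\bot$.

A *trace* assigns a truth value, at each time $n\in\mathbb N$, to each atomic proposition and each justification assertion $[t]_i\varphi$. It extends to all formulas by the Boolean clauses and the following ones.

- $\bigcirc\varphi$ holds at $n$ iff $\varphi$ holds at $n+1$.
- $ⓦ\varphi$ holds at $n$ iff $n=0$ or $\varphi$ holds at $n-1$.
- $\varphi\,\mathcal U\,\psi$ holds at $n$ iff $\psi$ holds at some $m\ge n$ and $\varphi$ holds throughout $[n,m)$.
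- $\varphi\,\mathcal S\,\psi$ holds at $n$ iff $\psi$ holds at some $m\le n$ and $\varphi$ holds throughout $(m,n]$.

A *temporal tautology* is a formula that holds at all times in all traces.

## 3 Axioms

For the temporal part, fix a Hilbert system that proves exactly the temporal tautologies (see [13] and [7, Section 3]). Its axioms are all propositional tautologies and finitely many temporal schemes. Its rules are modus ponens and necessitation for $\bigcirc,ⓦ,\Box,\boxminus$. One may take the system of [7] together with the schemes $\Diamond\varphi\to\neg\Box\neg\varphi$ and $\blacklozenge\varphi\to\neg{\boxminus}\neg\varphi$, which are used tacitly there.

The logic $\mathsf{LPLTL}^{\mathsf P}$ adds the following axioms.

- (application) $[t]_i(\varphi\to\psi)\to([s]_i\varphi\to[t\cdot s]_i\psi)$.
- (sum) $[t]_i\varphi\to[t+s]_i\varphi$ and $[s]_i\varphi\to[t+s]_i\varphi$.
- (reflexivity) $[t]_i\varphi\to\varphi$.
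- (positive introspection) $[t]_i\varphi\to[!t]_i[t]_i\varphi$.

The connecting principles of [4, 7] are listed below. To each we attach a triple of temporal operators, where a dash stands for the empty prefix.

| Principle | Axiom | $(D,O,O')$ |
|---|---|---|
| (generalize) | $\Box[t]_i\varphi\to[\Uparrow t]_i\Box\varphi$ | $(\Box,-,\Box)$ |
| (□-access) | $[t]_i\Box\varphi\to\Box[\Downarrow t]_i\varphi$ | $(\blacklozenge,\Box,-)$ |
| (○-access) | $[t]_i\Box\varphi\to[\downarrow t]_i{\bigcirc}\varphi$ | $(-,\Box,\bigcirc)$ |
| (○-right) | $[t]_i{\bigcirc}\varphi\to\bigcirc[\Rrightarrow t]_i\varphi$ | $(ⓢ,\bigcirc,-)$ |
| (○-left) | $\bigcirc[t]_i\varphi\to[\Lleftarrow t]_i{\bigcirc}\varphi$ | $(\bigcirc,-,\bigcirc)$ |
| (⊟-generalize) | $\boxminus[t]_i\varphi\to[\Uparrow_P t]_i{\boxminus}\varphi$ | $(\boxminus,-,\boxminus)$ |
| (⊟-access) | $[t]_i{\boxminus}\varphi\to\boxminus[\Downarrow_P t]_i\varphi$ | $(\Diamond,\boxminus,-)$ |
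| (ⓦ-access) | $[t]_i{\boxminus}\varphi\to[\downarrow_P t]_iⓦ\varphi$ | $(-,\boxminus,ⓦ)$ |
| (ⓦ-right) | $[t]_iⓦ\varphi\to ⓦ[\Rightarrow_P t]_i\varphi$ | $(\bigcirc,ⓦ,-)$ |
| (ⓢ-right) | $[t]_iⓢ\varphi\to ⓢ[\Rrightarrow_P t]_i\varphi$ | $(\bigcirc,ⓢ,-)$ |
| (ⓢ-left) | $ⓢ[t]_i\varphi\to[\Lleftarrow_P t]_iⓢ\varphi$ | $(ⓢ,-,ⓢ)$ |

**Definition 3.1.** Let $Ax$ be a set of connecting principles and let $T\subseteq Ax$. The logic $\mathsf L(Ax,T)$ is $\mathsf{LPLTL}^{\mathsf P}$ extended by $Ax$, with the operators of the principles in $T$ *erased*. That is, the language has only the operators of $Ax\setminus T$, and $ft$ means $t$ when $f$ belongs to a principle in $T$.

Thus $\mathsf L(Ax,\emptyset)$ is the logic $\mathsf{LPLTL}^{\mathsf P}(Ax)$ of [7].

A *constant specification* $\mathsf{CS}$ is a set of formulas $[c_k]_{i_k}\cdots[c_1]_{i_1}A$, where $k\ge1$ and $A$ is an axiom instance. It must be closed under deleting the first prefix when $k>1$. It is *axiomatically appropriate* if it contains such a formula for every $A$ and all $i_1,\dots,i_k$. The logic $\mathsf L(Ax,T)_{\mathsf{CS}}$ has the members of $\mathsf{CS}$ as further axioms, and $\vdash$ denotes provability in it.

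For each principle in $Ax$, with operator $f$ and triple $(D,O,O')$, temporal reasoning gives

$$\vdash D[t]_iO\varphi\to[ft]_iO'\varphi\qquad\text{and}\qquad\vdash DO\varphi\to O'\varphi. \tag{1}$$

**Definition 3.2.** A set $T$ of principles is *tame* if the following hold.

1. Neither (○-left) nor (ⓢ-left) is in $T$.
2. If (generalize) is in $T$, then (□-access) is in $T$ and (○-access) is not.
3. If (⊟-generalize) is in $T$, then (⊟-access) is in $T$ and (ⓦ-access) is not.

## 4 Semantics

We use the models of [7, Section 8.1], which are based on those of Mkrtychev [14]. Nothing is lost by identifying the states of the run with the times.

**Definition 4.1.** An *$\mathsf L(Ax,T)_{\mathsf{CS}}$-model* consists of a valuation of the atomic propositions at each time, and of sets $\mathcal E_i(n,t)\subseteq\mathsf{Fml}$ satisfying the following conditions.

1. If $[c]_i\varphi\in\mathsf{CS}$, then $\varphi\in\mathcal E_i(n,c)$.
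2. If $\varphi\to\psi\in\mathcal E_i(n,t)$ and $\varphi\in\mathcal E_i(n,s)$, then $\psi\in\mathcal E_i(n,t\cdot s)$.
3. $\mathcal E_i(n,t)\cup\mathcal E_i(n,s)\subseteq\mathcal E_i(n,t+s)$.
4. If $\varphi\in\mathcal E_i(n,t)$, then $[t]_i\varphi\in\mathcal E_i(n,!t)$.
5. Let a principle in $Ax$ have operator $f$ and triple $(D,O,O')$. Let $p$ be a proposition true at exactly those $m$ with $O\varphi\in\mathcal E_i(m,t)$. If $Dp$ holds at $n$, then $O'\varphi\in\mathcal E_i(n,ft)$.

The formula $[t]_i\varphi$ holds at $n$ iff $\varphi\in\mathcal E_i(n,t)$ and $\varphi$ holds at $n$. The other truth clauses are those for traces. A formula is *valid* if it holds at all times in all models.

Condition 5 abbreviates the eleven conditions of [7]. For (□-access), for instance, it says that $\Box\varphi\in\mathcal E_i(m,t)$ implies $\varphi\in\mathcal E_i(n,\Downarrow t)$ for all $n\ge m$.

**Theorem 4.2 (Soundness).** *Every theorem of $\mathsf L(Ax,T)_{\mathsf{CS}}$ is valid.*

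*Proof.* Use induction on derivations. In a connecting principle, the evidence required by the consequent comes from condition 5. The required truth comes from the temporal tautology obtained by deleting the two justification prefixes. The remaining cases are as for $\mathsf{LPLTL}^{\mathsf P}$. ∎

*Remark 4.3.* Suppose that all theorems hold at all times in some trace. Let $\mathcal E_i(n,t)$ consist of those $\varphi$ for which $[t]_i\varphi$ holds at $n$. By the axioms and (1), this defines a model. By (reflexivity), the same formulas hold in the model and in the trace. So every semantics over the time line $\mathbb N$ for which the logic is sound validates all our valid formulas. In particular, the incompleteness results below cannot be avoided by passing to interpreted systems.

Our examples use a common construction. A *family* is a sequence $F=(F(n))_{n\in\mathbb N}$ of sets of formulas.

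**Definition 4.4.** The family $\overline F$ is defined by recursion on formulas. We put $\varphi\in\overline F(n)$ iff $\varphi\in F(n)$ or one of the following holds.

- $\varphi=\bigcirc\psi$ and $\psi\in\overline F(n+1)$.
- $\varphi=ⓢ\psi$, $n>0$, and $\psi\in\overline F(n-1)$.
- $\varphi=ⓦ\psi$, $\psi\in\overline F(n)$, and also $\psi\in\overline F(n-1)$ if $n>0$.
- $\varphi=\Box\psi$ and $\psi\in\overline F(m)$ for all $m\ge n$.
- $\varphi=\boxminus\psi$ and $\psi\in\overline F(m)$ for all $m\le n$.

The operation $F\mapsto\overline F$ is monotone and adds no plain formulas.

**Lemma 4.5.** *Let a connecting principle have triple $(D,O,O')$. Suppose that $O$ is empty or that no $F(n)$ contains an $O$-formula. Then condition 5 for this principle holds with $\overline F$ in place of both $\mathcal E_i(\cdot,t)$ and $\mathcal E_i(\cdot,ft)$.*

*Proof.* If $O$ is empty, the condition is a clause of Definition 4.4. Otherwise $O\varphi$ can enter $\overline F(n)$ only by the clause for $O$. This settles the five principles in which $O'$ is empty. For (○-access), $\Box\varphi\in\overline F(n)$ gives $\varphi\in\overline F(n+1)$, and hence $\bigcirc\varphi\in\overline F(n)$. For (ⓦ-access), the clause for $\boxminus$ implies the clause for ⓦ. ∎

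Let $\Theta$ be a set of terms closed under subterms, and let a family $F_t$ be given for each $t\in\Theta$. The evidence *generated* by these families is $\mathcal E_1(n,t):=\overline{F_t}(n)$ for $t\in\Theta$, and $\mathcal E_i(n,t):=\mathsf{Fml}$ in all other cases.

To verify Definition 4.1 for generated evidence, we need only consider agent 1 and conclusions about terms in $\Theta$. We shall always put $\bot$ into $F_{t\cdot s}(n)$. Then condition 2 needs checking only for plain implications in $F_t(n)$.

## 5 Completeness for tame sets

In this section $T$ is tame, $\mathsf{CS}$ is arbitrary, and $\chi$ is a fixed formula. Let $B$ be the set of justification assertions among the subformulas of $\chi$.

A *guard* is a formula built from members of $B$ by Boolean and temporal connectives. Its *depth* is the nesting depth of these temporal connectives. By induction on $d$, there are only finitely many guards of depth at most $d$, up to equivalence in all traces.

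We shall describe the times at which $t$ must justify $\varphi$ by a guard whose depth is bounded independently of $\varphi$. The difficulty is that a principle in $T$ can be applied to one term any number of times. To limit this, we replace a subformula that no relevant axiom instance displays. This device is familiar from the study of proof length [15].

**Definition 5.1.** The *scarce* formulas are

- all formulas $\bigcirc\psi$ and $ⓦ\psi$;
- all formulas $\psi\,\mathcal U\,\psi'$, provided (generalize) is not in $T$;
- all formulas $\psi\,\mathcal S\,\psi'$, provided (⊟-generalize) is not in $T$.

For scarce $\alpha$ and $\gamma\in\{\bot,\top\}$, define a translation $\varphi^{\alpha,\gamma}$, also written $\varphi^*$, by

$$\alpha^*:=\gamma,\qquad P^*:=P,\qquad\bot^*:=\bot,\qquad([t]_i\psi)^*:=[t]_i\psi\wedge\psi^*.$$

On all other formulas, the translation commutes with the main connective.

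The *core* of $O\varphi$ is $\bigcirc\varphi$, $ⓦ\varphi$, $ⓦ\neg\varphi$, $\top\,\mathcal U\,\neg\varphi$ or $\top\,\mathcal S\,\neg\varphi$, for $O=\bigcirc,ⓦ,ⓢ,\Box,\boxminus$ respectively. If $\alpha$ is not the core, then $(O\varphi)^*=O(\varphi^*)$. If $\alpha$ is the core, then one choice of $\gamma$ makes $(O\varphi)^*$ equivalent to $\bot$.

**Lemma 5.2.**

1. *If $\alpha$ is not a subformula of $\varphi$, then $\vdash\varphi\leftrightarrow\varphi^{\alpha,\gamma}$.*
2. *There is a number $z_0$ such that, whenever $[c]_i\varphi\in\mathsf{CS}$, all but at most $z_0$ scarce formulas $\alpha$ satisfy $\vdash\varphi^{\alpha,\gamma}$ for both $\gamma$.*

*Proof.* Item 1 follows by induction on $\varphi$, using (reflexivity).

In item 2, $\varphi$ is an axiom instance $A$ preceded by zero or more constant prefixes. So $\varphi^*$ is a conjunction of $A^*$ and members of $\mathsf{CS}$, and it suffices to prove $A^*$. If $A$ is a propositional tautology, then so is $A^*$.

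Otherwise $A$ is an instance of one of finitely many schemes. Exclude those $\alpha$ that correspond, in this instance, to a temporal subformula displayed in the scheme. Their number is bounded. For any other $\alpha$, the translation commutes with all displayed temporal connectives.

If $A$ is a temporal axiom, then $A^*$ is an instance of the same scheme. For the four justification axioms, $A^*$ follows propositionally from $A$. A connecting principle has the form $G[t]_iO\psi\to G'[ft]_iO'\psi$, where the prefixes $G,G'$ distribute over conjunction. Its translation

$$G\bigl([t]_iO\psi\wedge O\psi^*\bigr)\to G'\bigl([ft]_iO'\psi\wedge O'\psi^*\bigr)$$

follows from $A$ and the temporal tautology $GO\psi^*\to G'O'\psi^*$. ∎

Until Theorem 5.6, we fix an agent and omit its index.

**Definition 5.3.** Let $g$ be a guard. A scarce formula $\alpha$ is an *exception* of the pair $(g,\varphi)$ if $\nvdash g\to\varphi^{\alpha,\gamma}$ for some $\gamma$. A set $W$ of such pairs is *bounded for $t$* if there are numbers $d,z$ such that, for all $(g,\varphi)\in W$,

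- (a) $\vdash g\to[t]\varphi$;
- (b) $g$ is provably equivalent to a guard of depth at most $d$;
- (c) $(g,\varphi)$ has at most $z$ exceptions.

A function $\theta$ from formulas to guards is *bounded for $t$* if the set of pairs $(\theta(\varphi),\varphi)$ is.

Let $W$ be bounded for $t$. By (b), the guards paired with a given $\varphi$ fall into at most $N_d$ classes of provable equivalence, where $N_d$ does not depend on $\varphi$. Choose one of these guards from each class, and let $\theta(\varphi)$ be their disjunction. The empty disjunction is $\bot$. Then $\vdash g\to\theta(\varphi)$ for every $(g,\varphi)\in W$. Moreover $(\theta(\varphi),\varphi)$ has at most $N_dz$ exceptions, so $\theta$ is bounded for $t$. We call $\theta$ the *join* of $W$.

**Lemma 5.4.** *If $\theta^0$ is bounded for $t$, then there is a function $\theta$ bounded for $t$ such that, for all $\varphi$,*

1. $\vdash\theta^0(\varphi)\to\theta(\varphi)$*;*
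2. $\vdash D\theta(O\varphi)\to\theta(O'\varphi)$ *for the triple $(D,O,O')$ of each principle in $T$.*

*Proof.* We first close $\theta^0$ under the removal of temporal operators. The *steps* are the following pairs:

- $(D,O)$, if $(D,O,-)$ is the triple of a principle in $T$;
- $(ⓢ,\Box)$, if (○-access) and (○-right) are in $T$;
- $(\bigcirc,\boxminus)$, if (ⓦ-access) and (ⓦ-right) are in $T$.

Each step $(D,O)$ satisfies

$$\vdash D[t]O\varphi\to[t]\varphi\qquad\text{and}\qquad\vdash DO\varphi\to\varphi. \tag{2}$$

Its operator $D$ is one of $\bigcirc,ⓢ,\Diamond,\blacklozenge$, and so distributes over finite disjunctions, including the empty one. Call a step *short* if $D$ is $\bigcirc$ or ⓢ. By tameness, if $(D,O)$ is short, then every $O$-formula has a scarce core.

Let $W$ consist of all pairs $(g,\varphi)$ with

$$g=D_k\cdots D_1\theta^0(\psi),\qquad\psi=O_1\cdots O_k\varphi,$$

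where $k\ge0$ and each $(D_j,O_j)$ is a step. We claim that $W$ is bounded for $t$. Condition (a) follows from (2). Conditions (b) and (c) are trivial when $\vdash\neg g$, so assume $\nvdash\neg g$.

Let $d,z$ be the bounds for $\theta^0$, and let $\alpha_j$ be the core of $O_j\cdots O_k\varphi$. These cores have strictly decreasing lengths, so they are distinct. We show that every scarce $\alpha_j$ is an exception of $(\theta^0(\psi),\psi)$. If it were not, a suitable choice of $\gamma$ would give

$$\vdash\theta^0(\psi)\to O_1\cdots O_{j-1}\bot.$$

By (2) we would get $\vdash\neg D_{j-1}\cdots D_1\theta^0(\psi)$, and hence $\vdash\neg g$.

It follows that at most $z$ of the steps are short. Every word in $\Diamond,\blacklozenge$ is equivalent to one of length at most two. So $g$ is provably equivalent to a guard of depth at most $d+3z+2$, which gives (b).

Now let $\alpha$ be scarce and not an exception of $(\theta^0(\psi),\psi)$. Then $\alpha$ differs from every $\alpha_j$, so $\psi^*=O_1\cdots O_k(\varphi^*)$. By (2), $\vdash g\to\varphi^*$. This gives (c) and proves the claim.

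Let $\theta^1$ be the join of $W$. Then $\vdash\theta^0(\varphi)\to\theta^1(\varphi)$. Since $(g,O\varphi)\in W$ implies $(Dg,\varphi)\in W$, we also have

$$\vdash D\theta^1(O\varphi)\to\theta^1(\varphi)\qquad\text{for each step }(D,O). \tag{3}$$

Define $\theta$ by recursion on formulas:

- $\theta(\Box\varphi):=\Box\theta(\varphi)$, if (generalize) is in $T$;
- $\theta(\boxminus\varphi):=\boxminus\theta(\varphi)$, if (⊟-generalize) is in $T$;
- $\theta(\bigcirc\varphi):=\theta^1(\bigcirc\varphi)\vee\theta^1(\Box\varphi)$, if (○-access) is in $T$;
- $\theta(ⓦ\varphi):=\theta^1(ⓦ\varphi)\vee\theta^1(\boxminus\varphi)$, if (ⓦ-access) is in $T$;
- $\theta(\varphi):=\theta^1(\varphi)$ in all other cases.

The pairs given by the last three clauses form a bounded set. Indeed, when (○-access) is in $T$, passing from $(g,\Box\varphi)$ to $(g,\bigcirc\varphi)$ preserves (a) and adds at most the two cores as exceptions. The past case is the same.

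Every other pair $(\theta(\varphi),\varphi)$ arises from one of these by prefixing the same word in $\Box,\boxminus$ to both components. This preserves (a), by the generalize principles in $T$. It adds no exceptions, because the new cores are not scarce. It raises the depth by at most two up to equivalence, because every word in $\Box,\boxminus$ is equivalent to one of length at most two. Hence $\theta$ is bounded for $t$.

Next we show $\vdash\theta^1(\varphi)\to\theta(\varphi)$ by induction on $\varphi$. Only the first two clauses need an argument. If (generalize) is in $T$, then so is (□-access). Then (3) gives $\vdash\theta^1(\Box\varphi)\to\Box\theta^1(\varphi)$, and the induction hypothesis applies. The past case is the same. This proves item 1.

It remains to check item 2 for each principle in $T$.

- For (generalize), it holds by definition.
- For (□-access), it is a temporal tautology if (generalize) is in $T$. Otherwise $\theta(\Box\varphi)=\theta^1(\Box\varphi)$, and (3) applies.
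- For (○-access), tameness excludes (generalize) from $T$. So $\theta(\Box\varphi)=\theta^1(\Box\varphi)$, which is a disjunct of $\theta(\bigcirc\varphi)$.
- For (○-right), apply (3) to each disjunct of $\theta(\bigcirc\varphi)$.

The four past counterparts are checked in the same way. Finally, (ⓢ-right) follows from (3), since $\theta(ⓢ\varphi)=\theta^1(ⓢ\varphi)$. ∎

**Lemma 5.5.** *There are functions $\theta_t$, each bounded for $t$, such that the following are provable:*

1. $\theta_t(\varphi)\leftrightarrow[t]\varphi$*, for $[t]\varphi\in B$;*
2. $\theta_c(\varphi)$*, for $[c]\varphi\in\mathsf{CS}$;*
3. $\theta_r(\psi\to\varphi)\wedge\theta_s(\psi)\to\theta_{r\cdot s}(\varphi)$*;*
4. $\theta_r(\varphi)\vee\theta_s(\varphi)\to\theta_{r+s}(\varphi)$*;*
5. $\theta_s(\varphi)\to\theta_{!s}([s]\varphi)$*;*
6. $D\theta_s(O\varphi)\to\theta_{fs}(O'\varphi)$*, for each principle in $Ax$.*

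*Proof.* We use induction on $t$. Let $W$ contain the pairs $([t]\varphi,\varphi)$ with $[t]\varphi\in B$. According to the form of $t$, add the following pairs, for all $\varphi,\psi$:

- $(\top,\varphi)$, if $t$ is a constant and $[t]\varphi\in\mathsf{CS}$;
- $(\theta_r(\psi\to\varphi)\wedge\theta_s(\psi),\ \varphi)$, if $t=r\cdot s$;
- $(\theta_r(\varphi)\vee\theta_s(\varphi),\ \varphi)$, if $t=r+s$;
- $(\theta_s(\varphi),\ [s]\varphi)$, if $t={!s}$;
- $(D\theta_s(O\varphi),\ O'\varphi)$, if $t=fs$ for a principle in $Ax\setminus T$.

Conditions (a) and (b) follow from the axioms, (1) and the induction hypothesis.

For (c), Lemma 5.2 and (reflexivity) cover the pairs coming from $B$ and $\mathsf{CS}$. In the cases of $\cdot$, $+$ and $!$, every exception of the new pair is an exception of one of the one or two pairs from which it is formed. For $!$ this uses (a). In the last case, by (1), only the cores of $O\varphi$ and $O'\varphi$ can be new exceptions.

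So $W$ is bounded for $t$. Obtain $\theta_t$ by applying Lemma 5.4 to the join of $W$. ∎

**Theorem 5.6 (Completeness).** *If $T$ is tame, then for every constant specification $\mathsf{CS}$, every valid formula is provable in $\mathsf L(Ax,T)_{\mathsf{CS}}$.*

*Proof.* Suppose $\nvdash\neg\chi$. We construct a model in which $\chi$ holds at some time. Let $\Theta$ be the finite set of subterms of terms in $\chi$. For each agent $i$ and each $t\in\Theta$, take a function $\theta_{i,t}$ from Lemma 5.5. We may assume that all values of these functions have depth at most some common $d$.

Choose a finite set $\Delta$ of theorems such that every provable guard of depth at most $d+1$ is equivalent, in all traces, to a member of $\Delta$. Add to $\Delta$ the formulas $[t]_i\varphi\to\varphi$ for $[t]_i\varphi\in B$. By necessitation, $\chi\wedge\Box{\boxminus}\bigwedge\Delta$ is consistent, so its negation is not a temporal tautology. Hence there is a trace $w$ in which $\chi$ holds at some time and $\Delta$ holds at all times.

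Take the valuation from $w$. For $t\in\Theta$, put

$$\mathcal E_i(n,t):=\{\varphi\mid\theta_{i,t}(\varphi)\text{ holds at }n\text{ in }w\}.$$

For other terms, put $\mathcal E_i(n,t):=\mathsf{Fml}$. For terms in $\Theta$, the formulas of Lemma 5.5 are provable guards of depth at most $d+1$, so they hold throughout $w$. Items 2–6 therefore give the conditions of Definition 4.1.

We show by induction that the model and $w$ agree on all subformulas of $\chi$. The only non-trivial case is $[t]_i\varphi\in B$. By item 1, this assertion holds at $n$ in $w$ iff $\varphi\in\mathcal E_i(n,t)$. In that event $\varphi$ holds at $n$ in $w$, by the choice of $\Delta$, and so it holds at $n$ in the model. Thus $\chi$ holds at some time in the model. ∎

## 6 Incompleteness for the remaining sets

From now on we use only agent 1 and omit the index. The *range* of a constant $c$ is the set of all $\varphi$ with $[c]\varphi\in\mathsf{CS}$.

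Suppose that decidable sets of tautologies are prescribed as the ranges of finitely many constants. Take one further constant $e$, and add all formulas $[e]_{i_k}\cdots[e]_{i_1}A$ with $A$ an axiom instance. The result is a decidable, axiomatically appropriate constant specification with the prescribed ranges.

**Theorem 6.1.** *If $T$ is not tame, then $\mathsf L(Ax,T)_{\mathsf{CS}}$ is incomplete for some decidable, axiomatically appropriate $\mathsf{CS}$.*

*Proof.* A set that is not tame falls under one of the three cases below, or under the past counterpart of one of them. In each case we prescribe ranges whose members depend on a parameter $k\in\mathbb N$, and we exhibit a valid formula.

A derivation of that formula would use only members with $k<N$, for some $N\ge1$. By soundness, it suffices to refute the formula in a model for the specification whose ranges are cut down to $k<N$.

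We use generated evidence, with $\Theta$ the set of subterms of terms in the formula. For a constant $c$, the set $F_c(n)$ is its reduced range. For an application term, the sets described below are understood to contain $\bot$ in addition.

*Case 1: (○-left) is in $T$.* Let the range of $c$ consist of the formulas $\bigcirc^k\top\to\top$. The formula

$$\Diamond[x]\top\to[c\cdot x]\top$$

is valid, since $\top\in\mathcal E(n+k,x)$ implies $\bigcirc^k\top\in\mathcal E(n,x)$.

Let $F_x(n)$ be $\{\top\}$ for $n\ge N$, and empty otherwise. Let $F_{c\cdot x}(n)$ be $\{\top\}$ for $n>0$, and empty for $n=0$. Condition 2 holds, because $\bigcirc^k\top\notin\overline{F_x}(0)$ for $k<N$. Lemma 4.5 gives condition 5. The formula fails at time 0.

*Case 2: (generalize), (○-access) and (○-right) are in $T$.* Let the range of $c$ consist of the formulas $\top\to(\bigcirc^k\top\to\bigcirc^k\top)$, and put $u:=(c\cdot y)\cdot x$. Consider

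$$\Box[x]\top\wedge[y]\top\to\Box[u]\top.$$

Suppose the antecedent holds at $n$. By the first two principles and induction on $k$, we have $\bigcirc^k\top\in\mathcal E(m,x)$ for all $m\ge n$. Hence $\bigcirc^k\top\in\mathcal E(n,u)$. The third principle gives $\top\in\mathcal E(n+k,u)$. So the formula is valid.

For the countermodel, put

- $F_x(n)=\{\top\}$ for all $n$;
- $F_y(0)=\{\top\}$ and $F_{c\cdot y}(0)=\{\bigcirc^k\top\to\bigcirc^k\top\mid k<N\}$;
- $F_u(n)=\{\top\}$ for $n<N$.

The remaining sets are empty. Condition 2 holds, because $\bigcirc^k\top\in\overline{F_u}(0)$ for $k<N$. Lemma 4.5 gives condition 5. Since $[u]\top$ fails at time $N$, the formula fails at time 0.

*Case 3: (generalize) is in $T$, and one of the following holds.*

- (○-access) is in $T$ and (○-right) is not. Put $O:=\bigcirc$.
- Neither (○-access) nor (□-access) is in $T$. Put $O:=\Box$.

In both situations, no principle in $T$ has $O$ as the middle entry of its triple. Moreover, every model satisfies

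$$\varphi\in\mathcal E(m,t)\text{ for all }m\ge n\quad\Longrightarrow\quad O\varphi\in\mathcal E(n,t). \tag{4}$$

Put $\beta_0:=\top$ and $\beta_1:=\bot\to\top$. Let the range of $c$ consist of the formulas $\beta_{k\bmod2}\to(O^k\top\to O^k\top)$. Let the range of $c'$ consist of the formulas $O^k\top\to\top$ with $k$ odd. With $u:=(c\cdot y)\cdot x$, consider

$$\Box[x]\top\ \wedge\ \Box([y]\beta_0\vee[y]\beta_1)\ \wedge\ \Diamond\Box[y]\beta_0\ \to\ [c'\cdot u]\top.$$

Suppose the antecedent holds at $n_0$. By (4), $\mathcal E(m,x)$ contains every $O^k\top$ for $m\ge n_0$. So at each $m\ge n_0$, the set $\mathcal E(m,u)$ contains $O^k\top$ for all $k$ of some parity. From some time $n_1\ge n_0$ on, it does so for all even $k$, and hence by (4) for all $k$.

We claim that, for $n_0\le n\le n_1$,

$$O^k\top\in\mathcal E(m,u)\qquad\text{whenever } m\ge n\text{ and }k\ge n_1-n.$$

Use downward induction on $n$. The case $n=n_1$ has just been shown. For $n<n_1$, only $m=n$ is new. One of $O^k\top$ and $O^{k-1}\top$ is in $\mathcal E(n,u)$. If it is the latter, the induction hypothesis and (4) give the former. This proves the claim. Taking $n=n_0$ and a large odd $k$, we see that the formula is valid.

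For the countermodel, let $b(n):=n\bmod2$ for $n<N$, and $b(n):=0$ for $n\ge N$. Put

- $F_x(n)=\{\top\}$ and $F_y(n)=\{\beta_{b(n)}\}$;
- $F_{c\cdot y}(n)=\{O^k\top\to O^k\top\mid k\equiv b(n)\pmod 2\}$;
- $F_u(n)=\{O^k\top\mid k\equiv b(n)\pmod 2\}$;
- $F_{c'\cdot u}(n)=\{\top\}$ for $n>0$, and $F_{c'\cdot u}(0)=\emptyset$.

Every formula in these sets is plain or an $O$-formula, so Lemma 4.5 gives condition 5. Condition 2 is immediate, except for $c'\cdot u$ at time 0.

We show by induction on $k$ that $O^k\top\notin\overline{F_u}(n)$ whenever $n+k$ is odd and less than $N$. By parity, this formula is not in $F_u(n)$. For $k=0$ it is plain. For $k>0$, the clause for $O$ would require $O^{k-1}\top\in\overline{F_u}(n+1)$, contrary to the induction hypothesis. Taking $n=0$ gives the missing instance of condition 2. The formula fails at time 0.

*The past cases.* Replace $\Box,\Diamond$ by $\boxminus,\blacklozenge$. Replace $\bigcirc$ by ⓢ in Case 1, and by ⓦ in Cases 2 and 3. The validity arguments apply with the order of time reversed.

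In the countermodels, use at time $n\le N$ the sets given above for time $N-n$. At times after $N$, use the sets given above for time $N$. Condition 5 again follows from Lemma 4.5. The facts needed for condition 2 become the following.

- In Case 1, $ⓢ^k\top\notin\overline{F_x}(N)$ for $k<N$.
- In Case 2, $ⓦ^k\top\in\overline{F_u}(N)$ for $k<N$, since $\top\in F_u(n)$ for $1\le n\le N$.
- In Case 3, the clause for $O\varphi$ at a time $n>0$ requires $\varphi\in\overline{F_u}(n-1)$, so the parity induction goes through.

Each formula now fails at time $N$. ∎

Combining Theorems 5.6 and 6.1 with Definition 3.2, we obtain the classification.

**Theorem 6.2.** *The logic $\mathsf L(Ax,T)_{\mathsf{CS}}$ is complete for every constant specification $\mathsf{CS}$ if and only if $T$ is tame. Among the eleven principles there are exactly four maximal tame sets. Each consists of*

- *(□-access), (⊟-access), (○-right), (ⓦ-right) and (ⓢ-right);*
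- *one of (generalize) and (○-access);*
- *one of (⊟-generalize) and (ⓦ-access).*

## 7 Non-axiomatizability

The examples of Section 6 use constant specifications that are not closed under substitution. They also leave open whether further axioms could restore completeness. We now prove a stronger result for the two left principles.

Throughout this section, $Ax$ contains (generalize) and (□-access), with or without their operators, and $T$ contains (○-left) or (ⓢ-left). Put $\varepsilon:=1$ if (○-left) is in $T$, and $\varepsilon:=-1$ otherwise.

**Definition 7.1.** For formulas $X,Y$, let $\langle X,Y\rangle:=\bot\to(X\to Y)$. A constant specification is *separating* if there are constants $c_0,\dots,c_7$ whose ranges are exactly the sets of instances of the following tautology schemes, where $\pi=\langle X,Y\rangle$:

$$\begin{array}{llll}
c_0:\ \pi, & c_1:\ \top\to\pi, & c_2:\ X\to\pi, & c_3:\ Y\to\pi,\\[2pt]
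c_4:\ \pi\to(\pi\to\pi),\quad & c_5:\ \Box\pi\to\pi,\quad & c_6:\ \pi\to(\Box\pi\to\Box\pi),\quad & c_7:\ \pi\to\top.
\end{array}$$

For example, any specification that gives each tautology scheme its own constant is separating. The construction at the start of Section 6 yields a separating specification that is decidable, axiomatically appropriate and closed under substitution.

### 7.1 Comparing distances

An erased left principle lets a single term justify $\bigcirc^k\top$ or $ⓢ^k\top$ for arbitrarily large $k$. Such a formula records a distance in time. Application tests two formulas for equality, so it can compare distances measured at different times.

For $k\in\mathbb Z$, let $\alpha^k$ denote $\bigcirc^k\alpha$ if $k\ge0$, and $ⓢ^{-k}\alpha$ if $k<0$. Thus $\alpha^k$ holds at $n$ iff $n+k\ge0$ and $\alpha$ holds at $n+k$. *Queries* are expressions in two formal parameters $\mathbf i,\mathbf j$, given by

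$$\rho::=\alpha\mid\alpha^{\mathbf i}\mid\alpha^{\mathbf j}\mid\rho\wedge\rho\mid\rho\vee\rho\mid\Box\rho\mid\blacklozenge\rho,$$

where $\alpha$ is a formula without justification assertions. For $i,j\in\mathbb Z$, the formula $\rho(i,j)$ is obtained by substituting $i,j$ for the parameters.

Choose distinct variables $x_\alpha$, and assign a term to each query as follows:

$$t_\alpha:=c_1\cdot x_\alpha,\qquad t_{\alpha^{\mathbf i}}:=c_2\cdot x_\alpha,\qquad t_{\alpha^{\mathbf j}}:=c_3\cdot x_\alpha,$$
$$t_{\rho\wedge\sigma}:=(c_4\cdot t_\rho)\cdot t_\sigma,\qquad t_{\rho\vee\sigma}:=t_\rho+t_\sigma,$$
$$t_{\Box\rho}:=c_5\cdot{\Uparrow}t_\rho,\qquad t_{\blacklozenge\rho}:={\Downarrow}\bigl((c_6\cdot t_\rho)\cdot{\Uparrow}c_0\bigr).$$

For a finite set $\mathcal Q$ of queries, put

$$\Phi_{\mathcal Q}:=ⓦ\bot\ \wedge\ \bigwedge_\alpha\Box(\alpha\to[x_\alpha]\top)\ \wedge\ \bigwedge_{\rho\in\mathcal Q}\Box\neg[c_7\cdot t_\rho]\top,$$

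where $\alpha$ ranges over the formulas at the leaves of the queries in $\mathcal Q$. In the lemmas below, $\mathsf{CS}$ is separating.

**Lemma 7.2.** *If $\rho\in\mathcal Q$ and $i,j\in\varepsilon\mathbb N$, then $\vdash\Phi_{\mathcal Q}\to\Box\neg\rho(i,j)$.*

*Proof.* Let $\Psi:=\Box{\boxminus}\bigwedge_\alpha(\alpha\to[x_\alpha]\top)$. This formula follows from $\Phi_{\mathcal Q}$, and its truth value in a trace does not depend on the time. Let $\pi:=\langle\top^i,\top^j\rangle$. By induction on the subqueries $\sigma$ of $\rho$, we show

$$\vdash\Psi\wedge\sigma(i,j)\to[t_\sigma]\pi.$$

- For $\alpha$, use $c_1$.
- For $\alpha^{\mathbf i}$, the antecedent gives $([x_\alpha]\top)^i$. Applying the erased left principle $|i|$ times gives $[x_\alpha](\top^i)$. Now use $c_2$. For $\alpha^{\mathbf j}$, use $c_3$ in the same way.
- For conjunctions use $c_4$, and for disjunctions use (sum).
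- For $\Box\sigma$, the induction hypothesis gives $\Box[t_\sigma]\pi$. By (generalize) we get $[{\Uparrow}t_\sigma]\Box\pi$. Now use $c_5$.
- For $\blacklozenge\sigma$, note that $\vdash[{\Uparrow}c_0]\Box\pi$, by necessitation and (generalize). Using $c_6$, we see that $[t_\sigma]\pi$ implies $[(c_6\cdot t_\sigma)\cdot{\Uparrow}c_0]\Box\pi$. By (□-access), this implies $\Box[t_{\blacklozenge\sigma}]\pi$. The induction hypothesis gives $\blacklozenge[t_\sigma]\pi$, and so we obtain $[t_{\blacklozenge\sigma}]\pi$.

Finally, $[t_\rho]\pi$ implies $[c_7\cdot t_\rho]\top$, which $\Phi_{\mathcal Q}$ denies at all times. ∎

**Lemma 7.3.** *Suppose that a valuation makes $\rho(i,j)$ false at all times, for all $\rho\in\mathcal Q$ and all $i,j\in\mathbb Z$. Then $\Phi_{\mathcal Q}$ holds at time 0 in some model with this valuation.*

*Proof.* Assign an integer $\delta(X)$ to each formula $X$. For plain $X$, put $\delta(X):=0$. Otherwise put

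$$\delta(\bigcirc X):=\delta(X)+1,\qquad\delta(ⓢX):=\delta(X)-1,\qquad\delta(OX):=\delta(X)\ \text{ for }O\in\{ⓦ,\Box,\boxminus\}.$$

For a query $\sigma$, let

$$\Pi_\sigma(n):=\{\langle X,Y\rangle\mid\sigma(\delta(X),\delta(Y))\text{ holds at }n\}.$$

We generate evidence from the following families, on the subterms of terms in $\Phi_{\mathcal Q}$.

| Term $t$ | $F_t(n)$ |
|---|---|
| $x_\alpha$ | $\{\top\}$ if $\alpha$ holds at $n$, and $\emptyset$ otherwise |
| $c_k$ | the range of $c_k$ |
| ${\Uparrow}c_0$ | the range of $c_0$ |
| $t_\sigma$ and ${\Uparrow}t_\sigma$ | $\{\bot\}\cup\Pi_\sigma(n)$ |
| $c_4\cdot t_\sigma$ | $\{\bot\}\cup\{\pi\to\pi:\pi\in\Pi_\sigma(n)\}$ |
| $c_6\cdot t_\sigma$ | $\{\bot\}\cup\{\Box\pi\to\Box\pi:\pi\in\Pi_\sigma(n)\}$ |
| $(c_6\cdot t_\sigma)\cdot{\Uparrow}c_0$ | $\{\bot\}\cup\Pi_{\blacklozenge\sigma}(n)$ |
| $c_7\cdot t_\rho$ | $\{\bot\}$ |

Distinct queries have distinct terms. A term ${\Uparrow}s$ or ${\Downarrow}s$ receives the same family as $s$. So the table is consistent whether or not these two operators are erased.

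All formulas in the table are plain. Hence Lemma 4.5 gives condition 5, both for the principles in $T$ and for the terms ${\Uparrow}s$ and ${\Downarrow}s$. Conditions 1, 3 and 4 are immediate. We check condition 2.

- If $\top\in\overline{F_{x_\alpha}}(n)$, then $\alpha$ holds at $n$. This covers $c_1\cdot x_\alpha$.
- If $X\in\overline{F_{x_\alpha}}(n)$, then $n+\delta(X)\ge0$ and $\alpha$ holds at $n+\delta(X)$. This follows by induction on $X$, since the clauses for $ⓦ\psi$, $\Box\psi$ and $\boxminus\psi$ all require $\psi\in\overline F(n)$. It covers $c_2\cdot x_\alpha$ and $c_3\cdot x_\alpha$.
- A formula $\pi=\langle X,Y\rangle$ is plain, so it is in $\overline{F_{t_\sigma}}(n)$ iff it is in $\Pi_\sigma(n)$. This covers $c_4\cdot t_\sigma$, $(c_4\cdot t_\sigma)\cdot t_{\sigma'}$ and $c_6\cdot t_\sigma$.
- If $\Box\pi\in\overline{F_{{\Uparrow}t_\sigma}}(n)$, then $\pi\in\Pi_\sigma(m)$ for all $m\ge n$. Hence $\pi\in\Pi_{\Box\sigma}(n)$. This covers $c_5\cdot{\Uparrow}t_\sigma$.
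- If $\pi\in\Pi_\sigma(n)$, then $\pi\in\Pi_{\blacklozenge\sigma}(m)$ for all $m\ge n$. Hence $\Box\pi$ is in the evidence of $(c_6\cdot t_\sigma)\cdot{\Uparrow}c_0$ at $n$, as required.
- For $\rho\in\mathcal Q$, every $\Pi_\rho(n)$ is empty. This covers $c_7\cdot t_\rho$.

Thus we have a model. The first and last rows of the table show that $\Phi_{\mathcal Q}$ holds at time 0. ∎

### 7.2 Tilings

A *tiling system* is a tuple $\mathcal D=(C,H,V,C_0)$, where $C$ is a finite non-empty set, $H,V\subseteq C^2$ and $C_0\subseteq C$. A *tiling* of $U\subseteq\mathbb Z^2$ is a map $\tau:U\to C$ such that

$$(\tau(i,j),\tau(i+1,j))\in H\qquad\text{and}\qquad(\tau(i,j),\tau(i,j+1))\in V$$

whenever the arguments lie in $U$. It is *recurrent* if $\tau(0,j)\in C_0$ for infinitely many $j\ge0$. We use two known results.

- The existence of a recurrent tiling of $\mathbb N^2$ is $\Sigma^1_1$-complete (Harel [9]).
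- The existence of a tiling of $\mathbb Z^2$ is $\Pi^0_1$-complete (Berger [3]). By compactness, such a tiling exists iff every finite square can be tiled.

We represent a cell of the grid by a time at which two unary properties hold together. This idea comes from first-order modal and temporal logic; see Kripke [11] and Hodkinson, Wolter and Zakharyaschev [10]. Here the two properties are shifts of fixed sets of times, so unintended coincidences have to be excluded. The query $\mathit{again}$ below serves this purpose.

Take atomic propositions $P,Q,R$ and $M_a$ for $a\in C$, and put $M:=\bigvee_aM_a$. Define

$$\mathit{show}:=M\wedge P^{\mathbf i}\wedge Q^{\mathbf j},\qquad\mathit{again}:=\mathit{show}\wedge\blacklozenge(\neg M\wedge\blacklozenge\mathit{show}).$$

Let $\mathit{link}$ be $ⓦ\bot\wedge R^{\mathbf j}$ if $\varepsilon=1$, and $R\wedge(ⓦ\bot)^{\mathbf j}$ if $\varepsilon=-1$. In both cases,

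$$\mathit{link}(i,j)\text{ holds at some time}\iff\varepsilon j\ge0\text{ and }R\text{ holds at }\varepsilon j. \tag{5}$$

Let $\mathcal Q$ consist of the following queries:

- (Q1) $\Box(\neg M\vee(\neg P)^{\mathbf i}\vee(\neg Q)^{\mathbf j})$;
- (Q2) $\blacklozenge(M_a\wedge\mathit{again})\wedge M_b\wedge(P^\varepsilon)^{\mathbf i}\wedge Q^{\mathbf j}$, for $(a,b)\notin H$;
- (Q3) $\blacklozenge(M_a\wedge\mathit{again})\wedge M_b\wedge P^{\mathbf i}\wedge(Q^\varepsilon)^{\mathbf j}$, for $(a,b)\notin V$;
- (Q4) $\blacklozenge\mathit{link}\wedge M_a\wedge P\wedge\mathit{again}$, for $a\notin C_0$.

Finally, put $\chi_{\mathcal D}:=\Phi_{\mathcal Q}\wedge\Box\Diamond\neg M\wedge\Box\Diamond R$. This formula is computable from $\mathcal D$.

**Lemma 7.4.** *Let $U\subseteq\mathbb N^2$. Suppose that, in some trace, $\neg M$ holds infinitely often and $\rho(\varepsilon i,\varepsilon j)$ is always false, for all $\rho\in\mathcal Q$ and $(i,j)\in U$. Then $U$ has a tiling $\tau$ such that $\tau(0,j)\in C_0$ whenever $(0,j)\in U$ and $R$ holds at $j$.*

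*Proof.* Let $(i,j)\in U$. Since (Q1) fails at arbitrarily late times, $\mathit{show}(\varepsilon i,\varepsilon j)$ holds infinitely often. Choose $a=\tau(i,j)$ such that $M_a$ holds at infinitely many of these times. Since $\neg M$ holds infinitely often, so does $M_a\wedge\mathit{again}(\varepsilon i,\varepsilon j)$.

Suppose $(i+1,j)\in U$, and let $b=\tau(i+1,j)$. Then $M_b\wedge(P^\varepsilon)^{\varepsilon i}\wedge Q^{\varepsilon j}$ holds infinitely often. The failure of (Q2) gives $(a,b)\in H$. The vertical condition follows from (Q3) in the same way.

If $i=0$, then $\mathit{again}(0,\varepsilon j)$ implies $P$. So if $R$ holds at $j$, then (5) and the failure of (Q4) give $a\in C_0$. ∎

**Lemma 7.5.** *If $\mathcal D$ has a recurrent tiling $\tau$ of $\mathbb Z^2$, then $\chi_{\mathcal D}$ holds at time 0 in some model.*

*Proof.* Choose a sequence $(i_k,j_k)_{k\ge1}$ that lists each element of $\mathbb Z^2$ infinitely often and satisfies $|i_k|,|j_k|<k$. Define a valuation as follows.

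- $M_a$ holds exactly at those times $10^k$ with $a=\tau(\varepsilon i_k,\varepsilon j_k)$.
- $P$ holds exactly at the times $10^k+i_k$, and $Q$ exactly at the times $10^k+j_k$.
- $R$ holds at $j$ iff $\tau(0,j)\in C_0$.

Both $\neg M$ and $R$ hold infinitely often. By Lemma 7.3, it suffices to show that all queries in $\mathcal Q$ are always false, for all $i,j\in\mathbb Z$.

The intervals $I_k:=[0.9\cdot10^k,\ 1.1\cdot10^k]$ are disjoint, and $I_k$ contains $10^k+i$ whenever $|i|\le k$. So $I_k$ contains exactly one time at which $P$ holds, and exactly one at which $Q$ holds. This gives the first of two facts.

(A) *If $P$ holds at $10^l+i$ and $|i|\le l$, then $i=i_l$. The same holds for $Q$ and $j_l$.*

(B) *If $\mathit{again}(i,j)$ holds at $10^l$, then $(i,j)=(i_l,j_l)$.*

To prove (B), take $k<l$ such that $\mathit{show}(i,j)$ holds at $10^k$. Then $P$ holds at both $10^k+i$ and $10^l+i$. These times lie in intervals $I_r$ and $I_s$ with $r<s$, so their difference lies in $[0.79\cdot10^s,\ 1.1\cdot10^s]$. The difference also equals $10^l-10^k$, which lies in $[0.9\cdot10^l,\ 10^l]$. Hence $s=l$, and so $i=i_l$. The argument for $j$ is the same.

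The query (Q1) is always false, because $\mathit{show}(i,j)$ holds infinitely often.

Suppose a query (Q2) holds at some time. That time is some $10^l$, and $M_a\wedge\mathit{again}(i,j)$ holds at $10^k$ for some $k\le l$. By (B), $(i,j)=(i_k,j_k)$. Thus $|i+\varepsilon|,|j|\le l$, and (A) gives $(i_l,j_l)=(i+\varepsilon,j)$. So $a=\tau(\varepsilon i,\varepsilon j)$ and $b=\tau(\varepsilon i+1,\varepsilon j)$, contrary to $(a,b)\notin H$. The argument for (Q3) is the same.

Suppose a query (Q4) holds, necessarily at some time $10^l$. By (B), $j=j_l$. Since $P$ holds at $10^l$, (A) gives $i_l=0$. So $a=\tau(0,\varepsilon j)$, which is in $C_0$ by (5). This is again a contradiction. ∎

**Theorem 7.6.** *Let $Ax$ contain (generalize) and (□-access), let $T\subseteq Ax$ contain (○-left) or (ⓢ-left), and let $\mathsf{CS}$ be decidable and separating.*

1. *Validity in $\mathsf L(Ax,T)_{\mathsf{CS}}$-models is $\Pi^1_1$-complete. In particular, the valid formulas are not recursively enumerable.*
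2. *Provability in $\mathsf L(Ax,T)_{\mathsf{CS}}$ is $\Sigma^0_1$-complete.*

*Proof.* A model can be coded by a set of natural numbers. Being a model, and the truth of a formula in it, are expressed by arithmetical conditions on this set and a table of truth values. So validity is in $\Pi^1_1$. Provability is clearly in $\Sigma^0_1$.

1. Given $\mathcal D$, form $\mathcal D'$ by adding a new tile $*$ outside $C_0$. Add to $H$ and $V$ the pairs $(*,a)$ for all tiles $a$, including $*$. We show that $\mathcal D$ has a recurrent tiling of $\mathbb N^2$ iff $\chi_{\mathcal D'}$ is satisfiable.

   A recurrent $\mathcal D$-tiling of $\mathbb N^2$ extends by $*$ to a recurrent $\mathcal D'$-tiling of $\mathbb Z^2$. Then Lemma 7.5 applies.

   Conversely, suppose $\chi_{\mathcal D'}$ holds in a model, necessarily at time 0. By soundness and Lemmas 7.2 and 7.4, there is a recurrent $\mathcal D'$-tiling $\tau$ of $\mathbb N^2$. Choose $j_0$ with $\tau(0,j_0)\in C_0$. The tile $*$ cannot stand immediately to the right of, or above, an old tile. So $(i,j)\mapsto\tau(i,j+j_0)$ is a recurrent $\mathcal D$-tiling of $\mathbb N^2$. The lower bound now follows from Harel's theorem.

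2. Take $C_0=C$. If $\mathcal D$ tiles $\mathbb Z^2$, then $\nvdash\neg\chi_{\mathcal D}$, by Lemma 7.5 and soundness. Otherwise some finite square $U\subseteq\mathbb N^2$ has no tiling. By Lemma 7.4, the negation of
$$ⓦ\bot\wedge\Box\Diamond\neg M\wedge\bigwedge_{\rho\in\mathcal Q}\ \bigwedge_{(i,j)\in U}\Box\neg\rho(\varepsilon i,\varepsilon j)$$
is then a temporal tautology. Lemma 7.2 gives $\vdash\neg\chi_{\mathcal D}$. The lower bound now follows from Berger's theorem. ∎

We return to the axiom from the introduction. Its evidence condition says that $\varphi\in\mathcal E_i(n,t)$ implies $ⓢ\varphi\in\mathcal E_i(n+1,t)$.

**Corollary 7.7.** *Let $Ax$ contain (generalize) and (□-access). Extend $\mathsf{LPLTL}^{\mathsf P}(Ax)$, with all its operators, by (retention), and impose this evidence condition on its models. For every decidable separating constant specification, validity is $\Pi^1_1$-complete and provability is undecidable.*

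*Proof.* By the temporal tautology $ⓢ{\bigcirc}\psi\to\psi$, (retention) implies the erased form of (ⓢ-left). The two have the same evidence condition, and (retention) is sound for it. So the proof of Theorem 7.6 applies with $\varepsilon=-1$. It does not matter whether $\Lleftarrow_P$ is also in the language, since all terms containing it receive the evidence $\mathsf{Fml}$ in Lemma 7.3. ∎

*Remark 7.8.* Lemma 7.3 depends on the eight constants having exactly the prescribed ranges. We do not know whether Theorem 7.6 holds when every constant justifies every axiom. We also leave open which sets $T$ give completeness for all schematic constant specifications.
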